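# Asymptotically Optimal Budget Allocation for Crowdsourcing Labels on Two-Class Block Models of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When the instances to be labeled form a graph, the best way to spend a crowdsourcing budget is the solution of a decision process with exponentially many states. We solve this process asymptotically for the balanced two-class stochastic block model with known parameters and a fixed signal-to-noise ratio. The graph has $N$ vertices and average degree $d\to\infty$, with $d=N^{o(1)}$, and the budget is $bN$ labels. We prove that the best accuracy over all adaptive policies converges to the value of a control problem for a single vertex. A belief propagation policy with linear expected running time comes arbitrarily close to this value. When expected degrees are equal and all answers have the same error rate, we also solve the control problem: querying the least confident vertices, in small rounds, is asymptotically optimal at every budget and every noise level. The main tool is a cavity argument that remains valid for adaptively collected labels.

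## 1 INTRODUCTION

A requester who buys labels from a crowd must decide, after every answer, which instance to ask about next. Answers are noisy and the budget is limited, so these decisions determine the accuracy of the final labeling.

For independent instances, the problem can be written as a Bayesian Markov decision process [Chen et al., 2013] and relaxed into one small problem per instance [Hu and Frazier, 2016]. Kulkarni et al. [2023] posed it for instances connected by a graph. Their policies score a query by its one-step effect on all vertices, computed with belief propagation (BP). Their theory concerns consistency with an unlimited budget.

However, consistency does not say what a limited budget can buy. It leaves open how accurate the optimal policy is, whether an efficient policy can match it, and how a query's effect on the rest of the graph should be valued. The main obstacle is the upper bound. A policy may use the whole graph and all earlier answers in an arbitrary way, which destroys the independence behind exact analyses of random graphs.

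In this work, we answer these questions for balanced two-class block models with known parameters, a fixed signal-to-noise ratio, and an average degree $N^{o(1)}$ that tends to infinity, however slowly. Our contributions are as follows.

1. We determine the limiting optimal accuracy over all adaptive policies, with no computational restriction, for every budget proportional to $N$ (Theorem 1). The model allows finitely many degree classes, discrete features, and instances of unequal difficulty.
2. We show that a BP policy approaches this accuracy in linear expected time (Proposition 2). In the limit, the value of a query to the other vertices reduces to a reward proportional to expected degree times squared posterior mean (Proposition 1).
3. For equal expected degrees and a common error rate, we prove that uncertainty sampling with an explicit schedule is asymptotically optimal (Theorem 2). In this case, no look-ahead over the graph improves on it.

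## 2 RELATED WORKS

Without queries, Decelle et al. [2011] predicted the optimal accuracy in block models, and Deshpande et al. [2017] obtained a single-letter formula for the balanced two-class model of large degree. Mossel and Xu [2016] and Stegehuis and Massoulié [2018] analyze BP through Gaussian density evolution, the latter with fixed side information. Our analysis of the BP policy follows this method.

Moore et al. [2011] propose active learning heuristics for block models. Gadde et al. [2016] query uncertain vertices to obtain exact recovery at logarithmic degree. Cui et al. [2021] use statistical physics to study the large deviations of accuracy over labeled subsets. Fuchsgruber et al. [2024] prove a one-step optimality property for an uncertainty score that depends on the unknown labels. For high-dimensional linear classifiers, Cui and Lu [2026] analyze a two-stage procedure, and Cui et al. [2026] optimize over a class of margin-based streaming policies.

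In contrast, we bound every adaptive policy over its whole horizon and attain the bound. We use the pinning technique [Montanari, 2008, Coja-Oghlan et al., 2018], the Gaussian approximation of cavity fields [Talagrand, 2011], and standard estimates for Gaussian channels [Guo et al., 2011]. Controlling adaptivity by mutual information is an idea from adaptive data analysis [Russo and Zou, 2016]. Our threshold rules are sequential probability ratio tests [Wald and Wolfowitz, 1948].

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

The vertices $v=1,\dots,N$ carry i.i.d. marks $Z_v=(w_v,\sigma_v,y_v)$, whose law does not depend on $N$. The weight $w$ takes finitely many positive values, with mean $1$ and maximum $\bar w$. The true label $\sigma$ is uniform on $\{\pm1\}$ and independent of $w$. The sequence $y=(y_0,y_1,\dots)$ takes values in a finite alphabet. Here $y_0$ is a free feature and $y_k$ is the answer to the $k$-th query of the vertex. We write $y_{0:k}=(y_0,\dots,y_k)$ and assume:

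- **(A1)** $\sigma$ is almost surely determined by $(w,y)$.
- **(A2)** Given any value of $(w,y_0)$, we have $\mathbb E[\sigma\mid w,y_{0:1}]\ne0$ with positive probability.

These assumptions cover the model of Chen et al. [2013] with a symmetric Beta prior on each instance's answer distribution.

Given the marks, the graph $G$ contains each pair $e=uv$ independently with probability
$$p_e=\bar p_e(1+\theta\sigma_u\sigma_v),\qquad \bar p_e=\frac dN w_uw_v .$$
Throughout, $d\to\infty$, $d=N^{o(1)}$, and $d\theta^2=\lambda$ for a fixed $\lambda>0$. The parameter $\theta$ may have either sign.

A *policy* knows the model and sees $G$, the weights, and the features. It makes at most $T=\lfloor bN\rfloor$ adaptive queries, where $b>0$ is fixed, and then labels every vertex. Its accuracy is the expected fraction of correct labels. Let $\mathrm{OPT}_N(b)$ be the largest accuracy of any policy.

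The model is *homogeneous* if $w\equiv1$, no value of $y_0$ determines $\sigma$, and the answers are independent given $(\sigma,y_0)$, each equal to $\sigma$ with probability $\omega\in(\frac12,1]$ and to $-\sigma$ otherwise. When $\omega=1$, we take $b\le1$.

### 3.2 BELIEFS

Let $\Pi(\cdot\mid w,y_{0:n},x)$ be the law of $(\sigma,y)$ given $(w,y_{0:n})$, reweighted by $e^{\sigma x}$ and normalized. Let $m(w,y_{0:n},x)$ be the mean of $\sigma$ under this law. This is the BP belief of a vertex that has received $n$ answers and a field $x$ from its neighbors.

## 4 METHODOLOGY

We introduce a single-vertex problem in Section 4.1 and show in Section 4.2 that it determines the optimal accuracy. Section 4.3 turns its solutions into efficient policies, and Section 4.4 solves it for homogeneous models.

### 4.1 BAYESIAN SETUP

Consider one vertex with mark $Z$. In place of the graph, it observes
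$$X_s=\lambda ws\,\sigma+\sqrt{\lambda w}\,B_s,\qquad s\ge0,$$
where $B$ is an independent Brownian motion. A *plan* consists of deterministic times $0=s_0\le\dots\le s_J$ and random counts $n_0\le\dots\le n_J$ of finite mean, such that
$$\Pr(n_0=k_0,\dots,n_j=k_j\mid Z,X)\ \text{ depends only on }\ w,\ y_{0:k_j},\ (X_s)_{s\le s_j}. \tag{1}$$
Equivalently, in round $j$ the vertex sees $X$ up to time $s_j$ and buys answers one at a time, under a randomized stopping rule, until it holds $n_j$ of them.

The likelihood of the path up to time $s$ is proportional to $e^{\sigma X_s}$. The posterior mean after round $j$ is therefore $m_j=m(w,y_{0:n_j},X_{s_j})$, and $(m_j)$ is a martingale. The plan has *overlaps* $q_j=\mathbb E[wm_j^2]$, *cost* $\mathbb En_J$, and *accuracy* $\frac12(1+\mathbb E|m_J|)$.

### 4.2 OBJECTIVE FUNCTION

A plan is *feasible* if
$$\mathbb En_J<b\qquad\text{and}\qquad s_{j+1}<q_j\quad(0\le j<J). \tag{2}$$
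The second condition says that the graph can pass on only what its vertices have already learned. Let $V(b)$ be the supremum of the accuracy over all feasible plans, with any number of rounds.

**Theorem 1** *In the model of Section 3.1, for every $\lambda>0$ and $b>0$,*
$$\lim_{N\to\infty}\mathrm{OPT}_N(b)=V(b).$$

To prove the upper bound, we reveal a small set of edges that are pure noise. The query counts of any policy then carry only $O(1)$ information about the remaining edges of a typical vertex, even given the rest of the graph. This suffices for a cavity argument, which shows that the field at a typical vertex evolves like $X$, with the overlap as its clock. The proof is in Appendix A. The lower bound follows from Proposition 2.

Theorem 1 also identifies the stage-wise reward that accounts for the whole graph.

**Proposition 1** *Fix times for which a feasible plan exists. There are $c,\kappa_0,\dots,\kappa_{J-1}\ge0$ such that the supremum of the feasible accuracies with these times equals the supremum, over all plans with these times, of*
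$$\mathbb E\Big[\tfrac12(1+|m_J|)+\sum_{j<J}\kappa_j(wm_j^2-s_{j+1})-c(n_J-b)\Big].$$

*Proof.* Mixtures preserve (1), and accuracy, cost, and overlaps are linear under mixing. Since (2) is Slater's condition, Lagrangian duality applies. ∎

### 4.3 EFFICIENT POLICY

A plan is *regular* if $\mathbb En_J<b$, $s_{j+1}\le q_j$ for $j<J$, and it is given by a sequential rule with two properties:

- The rule uses a private random seed and sees the path only through $(X_{s_1},\dots,X_{s_J})$. Its counts are almost surely locally constant in this vector.
- On every input, it buys at most $R(Z)$ answers, where $\mathbb ER(Z)<\infty$.

Given a regular plan, choose $r_j\in[0,1]$ with $(1-r_j)s_j+r_jq_j=s_{j+1}$. Each vertex $v$ runs one copy of the rule for each neighbor $u$, and a main copy indexed by $u=\varnothing$. The copies share a seed and the sequence $y_v$. An answer is bought when some copy first asks for it. Messages start at $M^0_{v\to u}=0$. In round $j$, each copy does the following.

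1. Compute $X^j_{v\to u}=\sum_{u'\sim v,\,u'\ne u}\operatorname{atanh}(\theta M^j_{u'\to v})$.
2. Run round $j$ of the rule with this field in place of $X_{s_j}$, obtaining a belief $m^j_{v\to u}$.
3. If $j<J$, set $M^{j+1}_{v\to u}=m^j_{v\to u}$ with probability $r_j$, independently, and otherwise keep the old message.

The policy outputs the signs of the beliefs $m^J_{v\to\varnothing}$. If the budget runs out, it stops and guesses. For a fixed plan, it takes $O(Nd)$ expected steps, counting an evaluation of the rule as one step.

**Proposition 2** *For a regular plan, the accuracy of this policy converges to the accuracy of the plan. The expected number of vertices whose copies make different decisions is $o(N)$. Regular plans with accuracy at least $V(b)-\varepsilon$ exist for every $\varepsilon>0$.*

The proof is in Appendix B.

### 4.4 OPTIMAL POLICY

For a homogeneous model and $0<\delta<b$, we define the uncertainty sampling plan $\mathrm{US}(\delta)$. Its times are $s_j=j\delta$. Write $x=\operatorname{atanh}m$ for the current belief. Round $j$ proceeds as follows.

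- If the overlap is already at least $(j+1)\delta$, buy nothing.
- Otherwise, **buy answers while $|x|<a_j$**, where the threshold $a_j$ makes the overlap equal to $(j+1)\delta$.
- If this is impossible with total cost at most $b-\delta$, choose $a_j$ to make the total cost $b-\delta$, and end the plan after this round.

A private coin may choose between the conditions $|x|<a_j$ and $|x|\le a_j$. Cost and overlap then increase continuously along the family of threshold rules, so the required rules exist. The last round $J^*$ satisfies $J^*\le1/\delta$ and $q_{J^*}<(J^*+1)\delta$. The thresholds before the last round do not depend on the budget.

**Theorem 2** *For every homogeneous model, $\mathrm{US}(\delta)$ is regular and its accuracy tends to $V(b)$ as $\delta\to0$. Hence the accuracy $\mathrm{Acc}_N(\delta)$ of its BP implementation satisfies*
$$\lim_{\delta\to0}\ \lim_{N\to\infty}\big(\mathrm{OPT}_N(b)-\mathrm{Acc}_N(\delta)\big)=0.$$

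An answer can move a confident belief back to zero, so a monotone coupling is not available. Instead, we find a class of value functions that is preserved both by graph information and by optimal querying. We then construct prices under which the thresholds $a_j$ are optimal. The proof is in Appendix C.

## 5 CONCLUSION

On balanced two-class block models of large degree, adaptive budget allocation reduces to a single-vertex control problem, and BP approaches its value. In homogeneous models, uncertainty sampling solves that problem. The results are asymptotic and give no convergence rate. Bounded degrees, unbalanced classes, and more than two classes are not covered.

## References

X. Chen, Q. Lin, and D. Zhou. Optimistic knowledge gradient policy for optimal budget allocation in crowdsourcing. *ICML*, 2013.

A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, 2018.

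H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

H. Cui, L. Saglietti, and L. Zdeborová. Large deviations of semi-supervised learning in the stochastic block model. arXiv:2108.00847, 2021.

A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 2011.

Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

D. Fuchsgruber, T. Wollschläger, B. Charpentier, A. Oroz, and S. Günnemann. Uncertainty for active learning on graphs. *ICML*, 2024.

A. Gadde, E. En Gad, S. Avestimehr, and A. Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372, 2016.

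D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 2011.

W. Hu and P. I. Frazier. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. *AISTATS*, 2016.

A. Kulkarni, M. Chakraborty, S. Xie, and Q. Li. Optimal budget allocation for crowdsourcing labels for graphs. *UAI*, 2023.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

C. Moore, X. Yan, Y. Zhu, J.-B. Rouquier, and T. Lane. Active learning for node classification in assortative and disassortative networks. *KDD*, 2011.

E. Mossel and J. Xu. Density evolution in the degree-correlated stochastic block model. *COLT*, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

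C. Stegehuis and L. Massoulié. Efficient inference in stochastic block models with vertex labels. arXiv:1806.07562, 2018.

M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics*, 1948.

## A PROOF OF THE UPPER BOUND IN THEOREM 1

Fix $J\ge1$ and $\varepsilon\in(0,\frac14]$. For each $N$, take an optimal policy that is deterministic and makes exactly $T$ queries. Let $n_v^j$ count the queries to $v$ among the first $\lfloor jT/J\rfloor$, and let $\tau=(n_v^j)_{v,j}$. Each vector $n^j$ has at most $2^{N+T}$ possible values, so the entropy of $\tau$ satisfies $H(\tau)\le J(1+b)N$. Write $\mathbf Z$ for the collection of all marks.

### A.1 THINNING THE GRAPH

For $t\in[0,\varepsilon]$, represent $G$ as the union of graphs $A^\circ$ and $A=A^t$ that are independent given $\mathbf Z$. The noise graph $A^\circ$ has edge probabilities $t\bar p_e$, and $A$ has edge probabilities
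$$p^t_e=\frac{p_e-t\bar p_e}{1-t\bar p_e}=\tilde p_e(1+\theta'\sigma_u\sigma_v),\qquad \tilde p_e=\frac{(1-t)\bar p_e}{1-t\bar p_e},\qquad\theta'=\frac\theta{1-t}.$$
Put $\lambda'=\lambda/(1-t)$. Independently, draw $k$ uniformly from $\{0,\dots,\lceil\sqrt N\rceil-1\}$ and choose $k$ i.i.d. uniform vertices, called *pins*.

Let $(v,v')$ be an independent uniform pair of distinct vertices, and let $S$ be the set of vertex pairs meeting $\{v,v'\}$. Set $W=(v,v',\mathbf Z,\text{pins},\tau,A_{S^c})$. Let $\mathbb P$ be the true law of $(W,A_S)$. Under $\mathbb Q$, the variable $W$ has the same law, but given $W$ the entries $A_e$, $e\in S$, are independent Bernoulli$(\tilde p_e)$.

**Lemma 1** *One can choose $t=t_N\in[0,\varepsilon]$ so that $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is bounded in $N$. Consequently, tightness and convergence to zero in probability transfer from $\mathbb Q$ to $\mathbb P$.*

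*Proof.* Let $I(t)=I(A^t;\tau\mid\mathbf Z)$ and $\Sigma(t)=\sum_eI(A^t_e;\tau\mid A^t_{-e},\mathbf Z)$.

We can generate $A^{t+h}$ from $A^t$ by zeroing the entries in a random set $E$. Given $\mathbf Z$, this set is independent of $(A^t,\tau)$ and contains each $e$ independently with probability $1-p_e^{t+h}/p_e^t$. For large $N$,
$$-\partial_t\log p^t_e=\frac1{1-t+\theta\sigma_u\sigma_v}-\frac{\bar p_e}{1-t\bar p_e}\ge\frac12 .$$
Apply data processing and the chain rule, and keep only the terms with $|E|=1$. For fixed $N$, this gives
$$I(t+h)\le I(t)-I(A^t_E;\tau\mid A^t_{E^c},E,\mathbf Z)\le I(t)-\tfrac h2\Sigma(t)+O(h^2).$$
Thus $I$ is nonincreasing and $\int_0^\varepsilon\Sigma\le2I(0)\le2H(\tau)$. Choose $t$ with $\Sigma(t)\le2J(1+b)N/\varepsilon$.

The entries of $A$ are independent given $\mathbf Z$. Hence, for $e\notin F$, the quantity $I(A_e;\tau\mid A_F,\mathbf Z)=I(A_e;\tau,A_F\mid\mathbf Z)$ increases with $F$. For each fixed $S$, the chain rule gives
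$$I(A_S;\tau\mid A_{S^c},\mathbf Z)\le\sum_{e\in S}I(A_e;\tau\mid A_{-e},\mathbf Z).$$
Each $e$ lies in $S$ with probability at most $4/N$. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{4\Sigma(t)}N+\mathbb E\sum_{e\in S}\mathrm{KL}\big(\mathrm{Ber}(p^t_e)\,\|\,\mathrm{Ber}(\tilde p_e)\big)=O(1),$$
since each term in the last sum is at most $\tilde p_e\theta'^2/(1-\tilde p_e)=O(1/N)$. The last claim follows from the inequality $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$, valid for every event $\mathcal E$. ∎

### A.2 THE CAVITY FIELD

Fix this $t$ and $1\le j\le J$. Let $\mathcal F_j$ be generated by the weights, $A$, $A^\circ$, the pins and their true labels, the counts $n^1,\dots,n^j$, and the prefixes $y_{u,0:n_u^j}$. These σ-fields increase with $j$ and contain everything the policy has seen.

Given the graph and weights, the event that the counts take specified values depends only on the corresponding prefixes. The posterior of the labels given $\mathcal F_j$ is therefore
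$$\mu(\sigma)\propto\prod_u\pi_u(\sigma_u)\exp\Big(\sum_{u<u'}g_{uu'}\sigma_u\sigma_{u'}\Big).$$
Here $\pi_u$ is the law of $\sigma_u$ given its weight and prefix, or a point mass if $u$ is pinned. The coupling $g_e$ is $\operatorname{atanh}\theta'$ if $e\in A$, and $-\operatorname{atanh}(\tilde p_e\theta'/(1-\tilde p_e))$ otherwise. Given the labels as well, the unread parts of the sequences $y_u$ are independent and have their prior conditional laws.

Revealing $\sigma_{u'}$ changes the posterior mean of $\sigma_u$ by at least $\operatorname{Cov}(\sigma_u,\sigma_{u'})^2$ in mean square. Over successive pins, these mean-square changes sum to at most $1$ in expectation. Averaging over the number of pins gives
$$\mathbb E\,N^{-2}\sum_{u,u'}\operatorname{Cov}_\mu(\sigma_u,\sigma_{u'})^2\le N^{-1/2}. \tag{3}$$

Let $\nu_v$ be defined like $\mu$ with vertex $v$ deleted, and let brackets denote averages. Put
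$$U_v=\sum_{u\ne v}g_{uv}\sigma_u,\qquad X_v^j=\frac12\log\frac{\langle e^{U_v}\rangle_{\nu_v}}{\langle e^{-U_v}\rangle_{\nu_v}},\qquad s=\frac1N\sum_uw_u\langle\sigma_u\rangle_\mu^2 .$$
For unpinned $v$, the mean $\langle\sigma_v\rangle_\mu$ equals $m_v:=m(w_v,y_{v,0:n_v^j},X_v^j)$. Set $D_v=\lambda'w_v(1-s)$ and $R_v=U_v-X_v^j-D_v\sigma_v$.

**Lemma 2** *For uniform $v$, the field $X_v^j$ is tight. For fixed $\xi\in\mathbb R$, fixed bounded $\varphi$, and any $\mathcal F_j$-measurable coefficients $|c_v|\le1$,*
$$\frac1N\sum_vc_v\Big[\varphi(\sigma_v,y_v)e^{i\xi R_v}-e^{-\xi^2D_v/2}\,\Pi(\varphi\mid w_v,y_{v,0:n_v^j},X_v^j)\Big]\to0\quad\text{in probability}. \tag{4}$$

*Proof.* Let $\nu$ be defined like $\mu$ with both $v$ and $v'$ deleted. It is a function of $W$. Sums over $u$ below exclude $v$ and $v'$. Put $\tilde U_v=\sum_ug_{uv}\sigma_u$, $h_v=\langle\tilde U_v\rangle_\nu$, $\bar m_u=\langle\sigma_u\rangle_\nu$, and $\zeta_u=\sigma_u-\bar m_u$.

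Under $\mathbb Q$ and given $W$, the couplings in $S$ are independent. They satisfy $|g_{uv}|=O(|\theta|)$, $\mathbb Eg_{uv}=O(|\theta|/N)$, and $\mathbb Eg_{uv}^2=(1+o(1))\lambda'w_uw_v/N$. Since $\theta\to0$, Taylor expansion gives, uniformly over bounded complex $z_u$,
$$\mathbb E_{\mathbb Q}\Big[e^{\sum_uz_ug_{uv}}\,\Big|\,W\Big]=\exp\Big(\frac{\lambda'w_v}{2N}\sum_uw_uz_u^2+o(1)\Big). \tag{5}$$
In particular, $L=\langle e^{|\tilde U_v|+|\tilde U_{v'}|}\rangle_\nu$ has bounded $\mathbb Q$-mean. By Lemma 1, $L$ is tight under $\mathbb P$, and so is $|h_v|\le\log L$.

We next transfer (3) to $\nu$. The marginal $\tilde\mu$ of $\mu$ outside $\{v,v'\}$ is proportional to $K\nu$ for a function $K$ with $|\log K|\le|\tilde U_v|+|\tilde U_{v'}|+1$. Hence
$$\langle(d\nu/d\tilde\mu)^2\rangle_{\tilde\mu}=\langle K\rangle_\nu\langle1/K\rangle_\nu\le e^2L^2 .$$
By Cauchy–Schwarz and (3),
$$\sup_{|z_u|\le1}\Big\langle\Big|\sum_uz_u(\sigma_u-\langle\sigma_u\rangle_\mu)\Big|\Big\rangle_\nu\le eL\Big(\sum_{u,u'}|\operatorname{Cov}_\mu(\sigma_u,\sigma_{u'})|\Big)^{1/2}=o_{\mathbb P}(N).$$
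It follows that $\sum_u|\bar m_u-\langle\sigma_u\rangle_\mu|=o_{\mathbb P}(N)$. Thus $\bar s:=N^{-1}\sum_uw_u\bar m_u^2=s+o_{\mathbb P}(1)$, and
$$\sup_{|z_u|\le1}\Big\langle\Big|\sum_uz_u\zeta_u\Big|\Big\rangle_\nu=o_{\mathbb P}(N). \tag{6}$$

The left side of (6) is a function of $W$, so (6) also holds under $\mathbb Q$. Let $\zeta,\zeta'$ be independent samples under $\nu$. Using (6) and $\zeta_u^2=1-\bar m_u^2-2\bar m_u\zeta_u$, we get, in probability,
$$\frac1N\sum_uw_u\zeta_u\zeta_u'\to0,\qquad\frac1N\sum_uw_u\zeta_u^2-(1-\bar s)\to0 .$$

Fix $z,z'\in\mathbb C$ and let $Y=\langle e^{z(\tilde U_v-h_v)+z'(\tilde U_{v'}-h_{v'})}\rangle_\nu$. Put $Y_0=\exp(\lambda'(1-\bar s)(z^2w_v+z'^2w_{v'})/2)$. Applying (5) to one sample and to two samples gives
$$\mathbb E_{\mathbb Q}[Y\mid W]=Y_0+o_{\mathbb Q}(1),\qquad\mathbb E_{\mathbb Q}[|Y|^2\mid W]=|Y_0|^2+o_{\mathbb Q}(1).$$
So $Y-Y_0\to0$ in probability under $\mathbb Q$, and hence under $\mathbb P$. We have shown that
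$$\langle e^{z\tilde U_v+z'\tilde U_{v'}}\rangle_\nu=(1+o_{\mathbb P}(1))\,e^{zh_v+z^2D_v/2+z'h_{v'}+z'^2D_{v'}/2}. \tag{7}$$

The remaining coupling $g_{vv'}$ is $o(1)$, and $v,v'$ are unpinned with probability tending to one. Taking $z,z'\in\{\pm1\}$ in (7) gives $X^j_v=h_v+o_{\mathbb P}(1)$, which proves tightness. Taking $z=\alpha+i\xi$ and $z'=\alpha'+i\xi'$ for signs $\alpha,\alpha'$ gives
$$\big\langle\mathbf 1_{\{\sigma_v=\alpha,\,\sigma_{v'}=\alpha'\}}e^{i\xi R_v+i\xi'R_{v'}}\big\rangle_\mu=\frac{1+\alpha m_v}2\cdot\frac{1+\alpha'm_{v'}}2\,e^{-(\xi^2D_v+\xi'^2D_{v'})/2}+o_{\mathbb P}(1).$$
Let $\Delta_v$ be the bracket in (4). The last display and the conditional independence of the sequences $y_u$ give $\mathbb E[\Delta_v\overline{\Delta_{v'}}\mid\mathcal F_j]=o_{\mathbb P}(1)$ for a uniform pair. Since the $\Delta_v$ are bounded, (4) holds in $L^2$. ∎

### A.3 THE LIMITING PLAN

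**Lemma 3** *For some $\lambda'\in[\lambda,\lambda/(1-\varepsilon)]$, there is a plan with $\lambda'$ in place of $\lambda$ whose accuracy is at least $\limsup_N\mathrm{OPT}_N(b)$ and which satisfies*
$$n_0=0,\qquad q_j=s_j,\qquad\mathbb E(n_j-n_{j-1})\le b/J\qquad(1\le j\le J).$$

*Proof.* Consider the empirical distribution over $v$ of $(Z_v,U_v,(X_v^j,n_v^j)_{1\le j\le J})$, with $U_v$ evaluated at the true labels.

Given $\mathbf Z$, each $U_v$ is a sum of independent terms of size $o(1)$. Its mean is $\lambda'w_v\sigma_v+o_{\mathbb P}(1)$ and its variance is $\lambda'w_v+o_{\mathbb P}(1)$. Two such sums share only one coupling. So the empirical law of $(Z_v,U_v)$ approaches the law in which $Z$ has its prior and $U\mid Z\sim\mathcal N(\lambda'w\sigma,\lambda'w)$.

Together with Lemma 2 and the budget, this shows that the empirical distributions are tight. Pass to a subsequence along which $\mathrm{OPT}_N$ tends to its limit superior, $\lambda'$ converges, and the empirical distributions converge in law. The limit is a random probability law for $(Z,U,(X_j,n_j)_j)$.

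For a realization of this law, define
$$m_j=m(w,y_{0:n_j},X_j),\qquad s_j=\mathbb E[wm_j^2]\qquad(1\le j\le J).$$
Also put $X_0=s_0=n_0=0$ and $D_j=\lambda'w(1-s_j)$. Fatou's lemma gives the bound on the count increments.

Apply (4) to a countable determining family of bounded continuous tests. The resulting expressions are continuous in the empirical distribution, up to an $o(1)$ contribution from the pins. Hence almost every realization has the following property for $j\ge1$.

> **(∗)** Given $\mathcal H_j=(w,y_{0:n_j},(X_i,n_i)_{i\le j})$, the pair $(\sigma,y)$ has law $\Pi(\cdot\mid w,y_{0:n_j},X_j)$, and $U-X_j-D_j\sigma$ is an independent $\mathcal N(0,D_j)$ variable.

The policy's output is $\mathcal F_J$-measurable. Therefore $\limsup\mathrm{OPT}_N$ is at most the average of $\frac12(1+\mathbb E|m_J|)$ over realizations. Fix a realization that has the properties above and is at least as accurate as this average.

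Let $\mathcal G_j=(Z,(X_i,n_i)_{i\le j})$. For every $j\ge0$, the variable $U-X_j-D_j\sigma$ is $\mathcal N(0,D_j)$ given $\mathcal G_j$. Compute the characteristic function of $U-X_{j-1}-D_{j-1}\sigma$ by conditioning first on $\mathcal G_j$ and then on $\mathcal G_{j-1}$. This yields
$$\mathbb E\big[e^{i\xi(X_j-X_{j-1}-(D_{j-1}-D_j)\sigma)}\,\big|\,\mathcal G_{j-1}\big]=e^{-\xi^2(D_{j-1}-D_j)/2}.$$
So $s_j\ge s_{j-1}$, and given $\mathcal G_{j-1}$ the increment $X_j-X_{j-1}$ has the Gaussian law of Section 4.1, with signal $\lambda'$.

The law of $\mathcal G_j$ thus factors into the prior of $Z$, these Gaussian increments, and
$$\Lambda_j=\prod_{i=1}^j\Pr(n_i=k_i\mid\mathcal G_{i-1},X_i),$$
where each factor is evaluated at the earlier counts $k_1,\dots,k_{i-1}$. Summing out later counts shows that $\Lambda_j=\Pr(n_1=k_1,\dots,n_j=k_j\mid Z,X_1,\dots,X_J)$.

By Bayes' rule, the law of $(\sigma,y)$ given $\mathcal H_j$ is $\Pi$ reweighted by $\Lambda_j$. By (∗), it is $\Pi$ itself. Hence $\Lambda_j$ almost surely depends on neither $\sigma$ nor the unread answers, which is (1). Independent Brownian bridges and increments complete the path $X$. ∎

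### A.4 MAKING THE PLAN FEASIBLE

The plan of Lemma 3 has a slightly stronger signal, and it satisfies $s_j=q_j$ instead of $s_j<q_{j-1}$. We repair both defects by moving a little budget from its end to its beginning.

Choose parameters in the following order.

1. Fix $\eta\in(0,\frac14)$.
2. By (A1), choose an integer $R\ge1$ with $\mathbb E[w\,m(w,y_{0:R},0)^2]\ge1-\eta$.
3. Fix $0<\beta<\min(1,b/4)$ and put $\alpha=\beta/(2R)$.
4. Choose $J$ and $\varepsilon$ so that $\delta=b/J\le\beta$ and $\bar w\delta+2\varepsilon<\alpha\eta$.

Take the plan from Lemma 3. For $s\ge s_k$, let $\hat m_s=m(w,y_{0:n_k},X_s)$ and $F_k(s)=\mathbb E[w\hat m_s^2]$. The posterior martingale $\hat m_s$ has quadratic variation $\lambda'w(1-\hat m_s^2)^2\,ds$. Comparison with the best linear estimate of $\sigma$ from $X_s$ gives $\mathbb E[1-\hat m_s^2\mid w]\le1/(1+\lambda'ws)$. Hence
$$F_k'(s)=\lambda'\,\mathbb E[w^2(1-\hat m_s^2)^2]\ \le\ \rho(s):=\mathbb E\frac{\lambda'w^2}{1+\lambda'ws}\ \le\ \frac{F_k(s)}s. \tag{8}$$
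For $j>k$, we have $\hat m_{s_j}=m_j$ unless $n_j>n_k$. Therefore
$$F_k(s_j)\ge s_j-\bar w\,\mathbb E(n_j-n_k). \tag{9}$$
By (8), the ratio $F_k(s)/s$ is nonincreasing. Together with (9), this gives
$$F_{j-1}(s)\ge s-\bar w\delta\qquad(s_{j-1}\le s\le s_j). \tag{10}$$

**Stopping early.** Let $k$ be the largest index with $\mathbb En_k\le b-\beta$. Suppose $k<J$. Then $\mathbb En_k>b-2\beta>0$, so $k\ge1$ and $\mathbb E(n_J-n_k)\le2\beta$.

We claim that $s_k>0$. Otherwise $m_k=0$ almost surely and no part of the path has been seen. By the martingale property, the belief after the first answer would then vanish whenever that answer is bought. This contradicts (A2).

Since $F_k(s_k)=s_k>0$, (8) gives $\rho(s_k)\le1$. Also, $\rho'\le-c_0$ on $[0,1]$, where $c_0=\lambda^2/(1+\lambda\bar w)^2$. Integrating (8) and using (9), we obtain
$$\tfrac12c_0(s_J-s_k)^2\le s_J-F_k(s_J)\le2\bar w\beta .$$
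As $\mathbb E[w(m_J-m_k)^2]=s_J-s_k$, stopping after round $k$ loses $O(\beta^{1/4})$ in accuracy. This is trivially true when $k=J$ as well.

**Seeding.** Let $s^*=\min(s_k,1-2\eta)$. Partition $[0,s^*]$ by times $u_i$ with mesh less than $\alpha\eta-\bar w\delta-2\varepsilon$. Define a new plan on these times. With probability $\alpha$, it buys $R$ answers at time zero and none later. Otherwise, at time $u_i$ it holds $n_j$ answers, where $j\le k$ is the largest index with $s_j\le u_i$.

Its cost is at most $b-\beta+\alpha R<b$. By (10), its overlap at time $u_i$ is at least
$$(1-\alpha)u_i-\bar w\delta+\alpha(1-\eta)\ \ge\ u_i+\alpha\eta-\bar w\delta .$$
Before the last time, this exceeds $u_{i+1}+2\varepsilon\ge u_{i+1}\lambda'/\lambda$. Multiplying all times by $\lambda'/\lambda$ therefore gives a feasible plan for signal $\lambda$.

If $s^*=s_k$, its accuracy is at least $\limsup\mathrm{OPT}_N-O(\beta^{1/4})-\alpha$. Otherwise, its final overlap is at least $1-2\eta$, so its accuracy is $1-O(\eta)$. The implied constants depend only on $\lambda$ and the law of $w$. Letting $\beta\to0$ and then $\eta\to0$ gives $\limsup\mathrm{OPT}_N(b)\le V(b)$. ∎

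## B PROOF OF PROPOSITION 2

**Reduction to a tree.** First ignore the budget cutoff. The computation at a vertex depends only on its neighborhood of radius $J+1$, which has expected size $N^{o(1)}$. Breadth-first exploration therefore couples the neighborhoods of two uniform vertices, with probability $1-o(1)$, to independent Galton–Watson trees.

In these trees, a vertex with weight $w$ and label $\sigma$ has Poisson$(dw)$ children. Their marks are i.i.d., with density $w'(1+\theta\sigma\sigma')$ relative to the prior. Let $\mathbb E^\circ$ refer to a subtree whose top mark has density $w'$.

**The messages are posterior means.** Define the round-$j$ data of a vertex recursively. They consist of its weight, seed, and number of children, the feature and answers read by its upward copy, and its children's refresh coins so far. They also include each child's data from the last round in which that child refreshed its message. These data increase with $j$.

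Suppose inductively that each child's message $M^j$ is the $\mathbb E^\circ$-conditional mean of its label given the data it has delivered. The likelihood of the children's data, as a function of the parent's label, is then proportional to $\prod(1+\theta\sigma M^j)\propto e^{\sigma X^j}$. The stopping decisions are functions of the data and contribute no further factor. So the parent's belief is also an exact posterior mean, which completes the induction. In particular, $(M^j)_j$ is a martingale of mean zero under $\mathbb E^\circ$.

**The Gaussian limit.** Suppose that $\mathbb E^\circ(M^i)^2\to s_i$ for all $i\le j$, which holds for $j=0$. Given the parent's mark, $(X^0,\dots,X^j)$ is compound Poisson with jumps of size $O(|\theta|)$. Since $d|\theta|^3\to0$, for $i\le i'\le j$ we have
$$\mathbb E[X^i\mid Z]=dw\,\mathbb E^\circ[(1+\theta\sigma M^j)\operatorname{atanh}(\theta M^i)]\to\lambda ws_i\sigma,\qquad\operatorname{Cov}(X^i,X^{i'}\mid Z)\to\lambda ws_i .$$
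The fields therefore converge in law to $(X_{s_0},\dots,X_{s_j})$. By regularity, the counts and beliefs converge jointly with them. Hence $\mathbb E^\circ(m^j)^2\to q_j$, and
$$\mathbb E^\circ(M^{j+1})^2\to(1-r_j)s_j+r_jq_j=s_{j+1}.$$
By induction, the accuracy at the root converges to that of the plan.

**The budget.** The field of each copy at the root differs from the main field by at most $\operatorname{atanh}|\theta|\to0$. By local constancy, all copies make the same decisions with probability tending to one. The numbers of answers bought at two uniform vertices thus converge to independent copies of $n_J$. They are uniformly integrable, being bounded by $R(Z)$. So the total number bought, divided by $N$, converges in probability to $\mathbb En_J<b$. The cutoff is reached with probability $o(1)$.

**Regular plans suffice.** Take a feasible plan and cap its counts at a large constant. Average its decisions over the Brownian bridges between its times, which carry no information about $(\sigma,y)$. The plan is now described by finitely many stopping probabilities, each a measurable function of the observed values $X_{s_i}$.

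Approximate these functions in $L^1$ by continuous $[0,1]$-valued functions, and implement them with independent uniform seeds. The joint law of the mark, fields, and counts changes arbitrarily little in total variation. The accuracy therefore changes arbitrarily little, the strict inequalities (2) persist, and the resulting plan is regular. ∎

## C PROOF OF THEOREM 2

### C.1 A CLASS OF VALUE FUNCTIONS

Assume $\omega<1$ for now. Put $\ell=\frac12\log\frac\omega{1-\omega}$ and $\gamma=\lambda\delta$. On the belief $x$, one query and one interval between rounds act through the Markov operators
$$\mathcal Qf(x)=\frac{\sum_\pm\cosh(x\pm\ell)f(x\pm\ell)}{2\cosh\ell\cosh x},\qquad\mathcal Pf(x)=e^{-\gamma/2}\,\frac{\mathbb E[\cosh(x+B_\gamma)f(x+B_\gamma)]}{\cosh x}.$$
Fix a price $c>0$ per query. For an even, bounded, Lipschitz function $f$, define
$$e_f(x)=\cosh x\,\big(c+f(x)-\mathcal Qf(x)\big),\qquad\Phi_kf(x)=\sum_{i=0}^k\sinh((k+1-i)\ell)\,e_f(x-i\ell).$$
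Call $f$ *admissible* if $\Phi_kf$ is nondecreasing on $[k\ell/2,\infty)$ for every $k\ge0$. Call $a\ge0$ *balanced* for $f$ if $\Phi_{\lfloor2a/\ell\rfloor}f(a)=0$.

Starting from $x$, let $\vartheta$ be the number of queries until the belief leaves $\{x-k\ell,\dots,x\}$. The second-order recurrence for the Green function shows that the expected number of visits to $x-i\ell$ is
$$C_k\sinh((k+1-i)\ell)\,\frac{\cosh(x-i\ell)}{\cosh x},\qquad C_k=\frac{2\cosh\ell}{\sinh((k+2)\ell)}.$$
Summing the one-step gains gives
$$\mathbb Ef(x_\vartheta)-f(x)-c\,\mathbb E\vartheta=-C_k\,\Phi_kf(x)/\cosh x. \tag{11}$$

**Lemma 4**

*(a) The zero function is admissible. Adding $\kappa\tanh^2$ or $\kappa|\tanh|$, with $\kappa\ge0$, preserves admissibility and lowers $\Phi_{\lfloor2a/\ell\rfloor}f(a)$ by $\kappa$ times a positive number.*

*(b) If $f$ is admissible and $e_f\ge0$, then the same holds for $\mathcal Pf$.*

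*(c) Let $f$ be admissible and let $a$ be balanced for $f$. Querying while $|x|<a$ maximizes the expected terminal reward $f$ minus the query costs, from every initial belief. So does querying while $|x|\le a$. The optimal value $f^*$ is admissible, and $e_{f^*}\ge0$.*

*Proof of (a).* For $f=0$, the derivative of $\Phi_kf$ is $c\sum_i\sinh((k+1-i)\ell)\sinh(x-i\ell)$. Pairing $i$ with $k-i$ shows that it is nonnegative for $x\ge k\ell/2$.

In (11), the martingale $\tanh x$ ends at $\tanh(x+\ell)$ or at $\tanh(x-(k+1)\ell)$. Computing with this two-point law shows that, for $x\ge0$, adding $\tanh^2$ or $|\tanh|$ subtracts from $\Phi_kf(x)$ a positive constant times, respectively,
$$\frac1{\cosh x\,[\cosh(2x-k\ell)+\cosh((k+2)\ell)]}\qquad\text{or}\qquad\max\{\sinh((k+1)\ell-x),0\}.$$
Both are nonincreasing for $x\ge k\ell/2$, and both are positive when $k=\lfloor2x/\ell\rfloor$.

*Proof of (b).* The function $\mathcal Pf$ is even, bounded, and Lipschitz, and $e_{\mathcal Pf}(x)=e^{-\gamma/2}\,\mathbb Ee_f(x+B_\gamma)\ge0$.

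Let $u(t,x)=\mathbb Ee_f'(x+B_t)$. By admissibility with $k=0$, the derivative $e_f'$ is odd and nonnegative almost everywhere on $(0,\infty)$. So the same is true of $u(t,\cdot)$. Put
$$\Theta(t,x)=\sum_{i=0}^k\sinh((k+1-i)\ell)\,u(t,x-i\ell).$$
By admissibility, $\Theta(0,\cdot)\ge0$ almost everywhere on $(k\ell/2,\infty)$. Pairing $i$ with $k-i$ gives $\Theta(t,k\ell/2)\ge0$ for $t>0$.

For $x\ge k\ell/2$, stop the martingale $\Theta(\gamma-t,x+B_t)$ when $x+B_t$ reaches $k\ell/2$, or at time $\gamma$. This gives $\Theta(\gamma,x)\ge0$, which is the required monotonicity.

*Proof of (c).* Let $f^*$ be the value of querying while $|x|<a$. For $k\ge1$, evenness of $e_f$ gives
$$\frac{\Phi_kf(k\ell/2)}{\sinh((k/2+1)\ell)}=\sum_{i=0}^k\cosh\big((\tfrac k2-i)\ell\big)\,e_f\big((\tfrac k2-i)\ell\big)=\frac{\Phi_{k-1}f(k\ell/2)}{\sinh(k\ell/2)} .$$
Working downward from $a$ with this identity and admissibility, we obtain
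$$\Phi_kf(x)\le0\quad\text{if }\ k\ell/2\le x\le(k+1)\ell/2\ \text{ and }\ x\le a,\quad\text{with equality if }x=a. \tag{12}$$

On a fixed lattice of spacing $\ell$, build the set on which we query by adding points in order of absolute value. Up to reflection, each new point is the right end $x\ge0$ of the resulting set $\{x-k\ell,\dots,x\}$, and $k\ell/2\le x\le(k+1)\ell/2$. By (11) and (12), adding it does not lower the value from any starting point, and adding $\pm a$ changes nothing. Thus $f^*\ge f$, and the treatment of ties is immaterial.

Outside $(-a,a)$, we have $f^*=f$. Inside, $f^*$ is Lipschitz between the finitely many points whose lattice meets $\pm a$. Its one-sided limits at those points agree, because ties are immaterial. So $f^*$ is even, bounded, and Lipschitz.

On $(-a,a)$, we have $e_{f^*}=0$. Hence $\Phi_kf^*(x)=0$ for $k\ell/2\le x<a$.

Now take $x>a$ whose lattice avoids $\pm a$. Put $A_k=\Phi_kf(x)$ and $A_k^*=\Phi_kf^*(x)$, with $A_{-1}=A^*_{-1}=0$. By (11), $A_k^*=A_k$ unless $x-(k+1)\ell\in(-a,a)$. The exceptional indices, if any, form an interval $k_1<k<k_2$, on which
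$$A^*_{k+1}-2\cosh\ell\,A_k^*+A^*_{k-1}=\sinh\ell\;e_{f^*}(x-(k+1)\ell)=0 .$$
Solving this recurrence gives
$$A_k^*=\frac{\sinh((k_2-k)\ell)\,A_{k_1}+\sinh((k-k_1)\ell)\,A_{k_2}}{\sinh((k_2-k_1)\ell)} .$$
The indices $k_1,k_2$ are locally constant in $x$, and $k_2\ell<x+a<2x$. So $A_{k_1}$ and $A_{k_2}$ are locally nondecreasing in $x$, and therefore so is $A_k^*$. By continuity, $f^*$ is admissible.

In particular, $e_{f^*}$ is nondecreasing on $[0,\infty)$. It vanishes at $0$, by the above if $a>0$ and by balance if $a=0$. Thus $f^*\ge\mathcal Qf^*-c$ and $f^*\ge f$. By optional stopping, no rule earns more than $f^*$. ∎

**The case $\omega=1$.** A query now sends $|x|$ to $\infty$. Call $f$ admissible if it is even and nondecreasing in $|x|$. Put $e_f=c+f-f(\infty)$, and call $a$ balanced if $e_f(a)=0$. The lemma then holds with $e_f(a)$ in place of $\Phi_{\lfloor2a/\ell\rfloor}f(a)$. Indeed, $f^*=\max(f,f(\infty)-c)$, and $\mathcal P$ preserves monotonicity because $|x|$ evolves as a one-dimensional diffusion.

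### C.2 COMPARISON WITH ALL PLANS

A *competitor of length $J$* is a plan with times $0,\delta,\dots,J\delta$, cost at most $b-\delta$, and $q_j\ge(j+1)\delta$ for $j<J$.

For $J\le J^*$, let $\mathrm{US}_J$ follow $\mathrm{US}(\delta)$ before round $J$, and then use the threshold $a_J$ that brings its cost to $b-\delta$. This plan is a competitor, and $\mathrm{US}_{J^*}=\mathrm{US}(\delta)$.

**Claim.** *Among competitors of length $J\le J^*$, the plan $\mathrm{US}_J$ maximizes both $\mathbb E|m_J|$ and $\mathbb Em_J^2$.*

Let $f_J$ be $|\tanh|$ or $\tanh^2$. By Lemma 4(a), it is admissible for every price, and some $c>0$ makes $a_J$ balanced. Fix this $c$. For $j=J-1,\dots,0$, define
$$f_j=\mathcal Pf^*_{j+1}+\kappa_j\tanh^2 ,$$
where $\kappa_j$ is chosen as follows. By induction and Lemma 4(b), the function $\mathcal Pf^*_{j+1}$ is admissible and has $e\ge0$.

- If $\mathrm{US}_J$ buys nothing in round $j$, take $\kappa_j=0$. Buying nothing is then optimal, and $f_j^*=f_j$.
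- Otherwise, Lemma 4(a) provides $\kappa_j\ge0$ that makes $a_j$ balanced. By Lemma 4(c), the threshold $a_j$ is optimal.

In both cases, $f_j^*$ is admissible and has $e\ge0$, so the induction continues. By dynamic programming, $\mathrm{US}_J$ maximizes
$$\mathbb Ef_J(x_J)+\sum_{j<J}\kappa_jq_j-c\,\mathbb En_J$$
over all plans with these times, where $x_J=\operatorname{atanh}m_J$. Its cost is exactly $b-\delta$, and it has $q_j=(j+1)\delta$ whenever $\kappa_j>0$. So no competitor has a larger value of $\mathbb Ef_J(x_J)$. This proves the claim.

Since $\mathrm{US}(\delta)$ has $q_{J^*}<(J^*+1)\delta$, the claim for $\mathbb Em_{J^*}^2$ shows that no competitor has length greater than $J^*$. For $J<J^*$, the plan $\mathrm{US}_J$ has $q_J\ge(J+1)\delta$. Appending a round without queries makes it a competitor of length $J+1$, with no smaller accuracy by Jensen's inequality. Therefore $\mathrm{US}(\delta)$ is at least as accurate as every competitor of any length.

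Now take any feasible plan. Choose $\delta$ so small that its cost is at most $b-\delta$ and $s_{j+1}+\delta\le q_j$ for all $j<J$. Postpone each round to the first multiple of $\delta$ at or after its time, without changing its decisions. At a grid time $i\delta\in[s_j,s_{j+1})$, the overlap is at least $q_j\ge(i+1)\delta$. The result is a competitor with no smaller accuracy. Hence the limit inferior of the accuracy of $\mathrm{US}(\delta)$, as $\delta\to0$, is at least $V(b)$.

It remains to check that $\mathrm{US}(\delta)$ is regular. Round $0$ uses no field. In later rounds the field has a density, so the belief almost surely never equals $\pm a_j$, and the counts are locally constant. If $\omega=1$, at most one answer is bought. If $\omega<1$, every run of $\lceil2\max_ja_j/\ell\rceil+1$ identical answers contains the end of a round. The number of answers bought is then at most the waiting time for $J^*+1$ disjoint such runs, which has finite mean.

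Proposition 2 and Theorem 1 now show that the accuracy of $\mathrm{US}(\delta)$ equals $\lim_N\mathrm{Acc}_N(\delta)$ and is at most $V(b)$. This completes the proof. ∎
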